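\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Adv}{\textnormal{Adv}}
\newcommand{\res}{\textnormal{res}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Cost of Tailoring Drift Detectors\\ to Several Seasonal Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A drift detector that monitors a system should stay silent on expected
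seasonal change. Hinder, Vaquet, and Hammer proposed to achieve this by
choosing windows whose blind spots are the expected drifts. We determine the
limits of this idea for $m$ cycles with generic periods. Ignoring them
exactly takes $2^{m-2}$ intervals per window. With fewer intervals a residual
response remains, and we bound how fast it can decay with the time span $N$
of the windows. For $2\le k<m$, the rate $N^{-1-1/(k-1)+o(1)}$ takes exactly
$2^{\lceil m/k\rceil-2}$ intervals. If the cycles have $q$ bounded
derivatives, the exponent can be raised arbitrarily close to
$1+(q+1)/(k-1)$ at the price of a polynomial factor in the number of
intervals. This exponent is asymptotically optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Changes in the distribution of a data stream, known as concept drift, are a
basic signal of faults in monitored systems~\cite{gama,survey}. Many changes
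are harmless, however. Demand follows the calendar, and a machine with several
rotating parts produces one cycle per part. A useful detector has to ignore
such cycles and still react to small unexpected changes.

Hinder, Vaquet, and Hammer~\cite{source} characterized the drifts that a
two-window detector cannot see, which they call drift adversarials. They also
suggested designing the windows so that the adversarials coincide with the
expected drifts, and they left this design problem for further research. Their
example is leakage detection, where windows of one week remove the daily and
the weekly pattern~\cite{water}. This works because a week is a whole number
of days.

We study the design problem for $m$ cycles without a common period. Each
window may be a union of $r$ intervals, and both windows must fit into a time
span $N$. Any two intervals with length of order $N$ respond to a cycle with
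strength $O(1/N)$. We prove a lower bound on the response that can be achieved,
which applies to every windowing scheme and every combination of detectors.
We also construct matching windows. For smooth cycles, repeated differencing
would increase the base of the exponential number of intervals. Our
construction uses short correction intervals and keeps the base unchanged.

Later work on drift detection stresses how strongly the detected drift depends
on the windows~\cite{dilemma}, but we know of no bounds for this design
problem. Our basic windows come from seasonal differencing~\cite{box}. That
Diophantine approximation governs the response of moving averages to periodic
signals is known from boxcar deconvolution~\cite{boxcar}. The closest lower
bounds concern planar point sets with equal X-rays in $m$ directions. Such
sets have $2^{\Omega(m/\log m)}$ points for generic directions~\cite{mps}, and
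lattice sets of this kind have $\Omega(m^2)$ points for all
directions~\cite{quadratic}. These results assume exact cancellation, whereas
we have to allow approximate cancellation. A related coincidence problem
arises in recovering several integers from unordered noisy
residues~\cite{crt}.

\Cref{sec:setup} states the design problem, \cref{sec:main} gives the bounds,
and \cref{sec:examples} works through examples. Limitations are discussed in
\cref{sec:conclusion}. The proofs are in the appendix.

\section{Seasonal Drift and Tailored Detectors}
\label{sec:setup}
We work in the limiting case of~\cite{source}, in which sampling error is
absent. Time is $\R$ with Lebesgue measure, a stream is a family of
distributions $\D_t$, and $\D_W$ is its average over a window $W$. A detector
$A$ compares $\D_{W_1}$ with $\D_{W_2}$ for all pairs in a scheme $\W$. Put
\[
 w=\frac{\1_{W_1}}{|W_1|}-\frac{\1_{W_2}}{|W_2|}.
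\]
The set $\Adv_0(A)$ consists of the measurable $f:\R\to[0,1]$ with
$\int wf=0$ for all pairs in $\W$. By~\cite[Theorem~1]{source}, a detector with
threshold zero is silent precisely when all maps $t\mapsto\D_t(S)$ lie in
$\Adv_0(A)$.

An \emph{$r$-pair} consists of two disjoint windows, each a union of at most
$r$ bounded intervals and each of measure at least $1$. The last condition
only prevents the windows from shrinking to points. Fix $m\ge2$ periods
$p_1,\dots,p_m>0$ and an integer $q\ge0$. Let $\F_j^q$ be the class of
$p_j$-periodic $C^q$ functions $f:\R\to[0,1]$ whose first $q$ derivatives are
bounded by $1$ in absolute value. For $q=0$ we require only measurability.
The \emph{residual} of a pair is
\[
 \res_q(W_1,W_2)=\max_{j\le m}\ \sup_{f\in\F_j^q}\Big|\int wf\Big|,
\]
and we study
\[
 R_{r,q}(N)=\inf\{\res_q(W_1,W_2)\mid (W_1,W_2)\text{ an $r$-pair in }[0,N]\}.
\]

This is the size of the smallest change that can be told apart from the
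cycles, up to a factor $4r$. To see this, let the detector threshold the total
variation distance. On $\D_t=f(t)P+(1-f(t))Q$ with mutually singular $P,Q$,
that distance equals $|\int wf|$. If the cycles are to raise no alarm, every
$r$-pair of span at most $N$ needs a threshold of at least $R_{r,q}(N)$. Every
drift of smaller total variation diameter is then an adversarial, however many
pairs are combined. Conversely, some interval of $W_1$ carries at least $1/r$
of its measure, so $\sup_t|\int_t^\infty w|\ge1/(2r)$. A single sliding pair
with threshold $\res_q$ therefore detects every persistent jump of height
greater than $4r\cdot\res_q$ on top of a cycle.

We say that a statement holds for \emph{generic periods} if it holds for
Lebesgue almost all $(p_1,\dots,p_m)$ and also whenever the $p_j$ are square
roots of distinct primes. In all results, $o(1)$ refers to $N\to\infty$ with
the other parameters fixed. We write $[m]=\{1,\dots,m\}$ and
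\[
 s=2+\lfloor\log_2r\rfloor .
\]

\section{Limits of Tailored Drift Detection}
\label{sec:main}
We first consider detectors that ignore the cycles exactly, and then those
that ignore them approximately. \Cref{tab:overview} gives an overview.

\begin{table}[t]
\centering
\caption{Residual for $m$ generic periods, up to factors $N^{o(1)}$. Here
$2\le k<m$ and $\eta>0$. The constant $O(1)$ depends only on $q$ and $\eta$.}
\label{tab:overview}
\begin{tabular}{lll}
\toprule
Smoothness & Intervals per window & $R_{r,q}(N)$\\
\midrule
any $q$ & $r\ge2^{m-2}$ & $=0$\\
any $q$ & $r<2^{m-2}$ & $\ge N^{-1-(q+1)s/(m-s)}$\\
$q=0$ & $r=2^{\lceil m/k\rceil-2}$ & $\le N^{-1-1/(k-1)}$\\
$q\ge1$ & $r=m^{O(1)}2^{m/k}$ & $\le N^{-1-(q+1)/(k-1)+\eta}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Exact Tailoring}
Let $\mathcal S$ be the set of $f:\R\to[0,1]$ that agree almost everywhere
with a sum $f_1+\dots+f_m$, where $f_j$ is bounded, measurable, and
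$p_j$-periodic.

\begin{proposition}
\label{prop:exact}
Let the periods be linearly independent over $\Q$. There is a detector $A$
built from $r$-pairs with $\Adv_0(A)=\mathcal S$ if and only if
$r\ge2^{m-2}$. For smaller $r$, every $r$-pair has positive residual for every
$q$.
\end{proposition}

The proposal of~\cite{source} can thus be carried out exactly, at exponential
cost. It is natural to hope that longer windows can replace most of the
intervals.

\subsection{Approximate Tailoring}
\paragraph{The lower bound}
Our main result limits what longer windows can achieve.

\begin{theorem}
\label{thm:lower}
For generic periods, every $q\ge0$, and every $r<2^{m-2}$,
\[
 R_{r,q}(N)\ \ge\ N^{-1-\frac{(q+1)s}{m-s}-o(1)}.
\]
\end{theorem}

A small residual forces the endpoints of the intervals to cancel approximately
modulo each period. The subspace theorem turns these approximate coincidences
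into an exactly cancelling configuration in a rational vector space. We then
show that every such configuration is large (\cref{thm:cancel}).

\paragraph{The constructions}
Split the periods into groups of at most $k$ and take one seasonal difference
per group, with an approximate common period as its lag. This handles $q=0$.
To exploit smoothness, one could take $q+1$ differences per group, which costs
about $2^{(q+1)m/k}$ intervals. Part~2 of the next theorem avoids this growth.

\begin{theorem}
\label{thm:upper}
Let the periods be generic and let $2\le k<m$ be an integer.
\begin{enumerate}
\item If $r\ge2^{\lceil m/k\rceil-2}$, then
$R_{r,0}(N)\le N^{-1-\frac1{k-1}+o(1)}$.
\item For integers $n>q\ge1$ there is a constant $C=C(q,n)$ such that
$r\ge Cm^n2^{m/k}$ implies
\[
 R_{r,q}(N)\ \le\ N^{-1-\frac{q+1-q(q-1)/n}{k-1}+o(1)}.
\]
\end{enumerate}
In both cases the two windows have the same measure, which is of order $N$.
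\end{theorem}

Comparing the exponents gives the following sharp statements.

\begin{corollary}
\label{cor:sharp}
Let the periods be generic.
\begin{enumerate}
\item If $s$ is a proper divisor of $m$, then
$R_{r,0}(N)=N^{-m/(m-s)+o(1)}$.
\item For all integers $2\le k<m$, the least $r$ with
$R_{r,0}(N)\le N^{-1-1/(k-1)+o(1)}$ is $2^{\lceil m/k\rceil-2}$.
\item Fix integers $q\ge0$ and $k\ge2$ and a real $\eta>0$. Put
$\beta=1+(q+1)/(k-1)$. If $m$ is large and
$r=\lceil2^{m/k+\sqrt m}\rceil$, then
$N^{-\beta-\eta}\le R_{r,q}(N)\le N^{-\beta+\eta}$ for all large $N$.
\end{enumerate}
\end{corollary}

\section{Examples}
\label{sec:examples}
\paragraph{Two cycles}
For $1\le p_1<p_2$, the windows $[0,p_1)$ and $[p_2,p_2+p_1)$ ignore both
cycles exactly. If $p_1/p_2$ is irrational, the gap between them is necessary.
Two adjacent intervals have only three distinct endpoints, and the proof of
\cref{prop:exact} shows that four are needed.

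\paragraph{Twelve cycles}
For $m=12$ and $q=0$, \cref{tab:twelve} lists the exponents. Going from $16$ to
$31$ intervals gains nothing in the exponent, and exact cancellation first
becomes possible at $1024$ intervals.

\begin{table}[t]
\centering
\caption{Decay exponent of $R_{r,0}(N)$ for twelve generic periods. For
$8\le r\le15$ our bounds do not match.}
\label{tab:twelve}
\begin{tabular}{lcccccc}
\toprule
$r$ & $1$ & $2$--$3$ & $4$--$7$ & $8$--$15$ & $16$--$31$ & $\ge1024$\\
\midrule
Exponent & $6/5$ & $4/3$ & $3/2$ & $[3/2,\,12/7]$ & $2$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
The blind spots of a two-window detector can be matched to any finite family
of rationally independent cycles. For generic periods and fixed smoothness,
however, every fixed power gained over the residual $1/N$ requires a number of
intervals that is exponential in the number of cycles.

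The exact exponent remains open for $q=0$ when $s$ does not divide $m$, and
for $q\ge1$ when $m$ is fixed. The lower bound is asymptotic and gives no
explicit constants. The results describe the regime in which sampling error is
smaller than the residual. They do not restrict detectors for commensurable
periods, such as a day and a week.

\newpage\appendix
\section{Proofs}
We start with the combinatorial statement behind both lower bounds.

\subsection{The size of cancelling configurations}
\begin{theorem}
\label{thm:cancel}
Let $V_1,\dots,V_m$ be subspaces of a finite-dimensional $\Q$-vector space
$E$, and let $\kappa>0$ satisfy
\begin{equation}
\label{eq:density}
 \sum_j\dim(V_j\cap Z)\le\kappa\dim Z
 \qquad\text{for all subspaces }Z\subset E.
\end{equation}
Let $b:E\to\R$ be nonzero and finitely supported, with sum zero on every coset
of every $V_j$. Then the support of $b$ has at least
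$2^{\lceil m/\kappa\rceil}$ points.
\end{theorem}

We use the discrete Brascamp--Lieb inequality~\cite[Theorem~2.5]{christ},
which sharpens~\cite{bcct}. It states that if $\theta\in[0,1]$ and linear maps
$\pi_j$ on $E$ satisfy $\dim Z\le\theta\sum_j\dim\pi_jZ$ for all subspaces $Z$,
then $|S|\le\prod_j|\pi_jS|^\theta$ for all finite nonempty $S\subset E$.
This alone gives the bound $2^{m/\kappa}$. The ceiling, which makes
\cref{cor:sharp} exact, needs more work.

The following lemma is a form of the tensor product theorem for filtered
vector spaces, cf.~\cite{fw}. We need it over $\Ft$, and prove it by the
induction on critical subspaces used in~\cite{bcct}.

\begin{lemma}
\label{lem:tensor}
Let $E_1,\dots,E_t$ be finite-dimensional spaces over a field, with subspaces
$V_{ij}\subset E_i$ for $j\in[m]$. Let $0\ne B\in\bigotimes_iE_i$ have image
zero in $\bigotimes_i(E_i/V_{ij})$ for every $j$. If $c\in\R_{\ge0}^m$
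satisfies
\[
 \sum_jc_j\dim(V_{ij}\cap Z)\le\dim Z
 \qquad\text{for all $i$ and all subspaces }Z\subset E_i,
\]
then $\sum_jc_j\le t$.
\end{lemma}
\begin{proof}
We use induction on $\sum_i\dim E_i$. For each $j$ some $V_{ij}$ is nonzero,
and testing a line in it gives $c_j\le1$. There are finitely many distinct
constraints, so the admissible $c$ form a polytope. We may assume that $c$ is a
vertex.

Suppose that no constraint with $0\ne Z\ne E_i$ is tight. Apart from the
constraints $c_j\ge0$, at most $t$ nontrivial constraints are then tight.
Hence at most $t$ coordinates of $c$ are nonzero, and $\sum_jc_j\le t$.

Otherwise let, say, $0\ne Z\subsetneq E_1$ be tight. The constraints hold in
$Z$ for the subspaces $V_{1j}\cap Z$. They also hold in $E_1/Z$ for the images
of the $V_{1j}$. Indeed, for $Y\supset Z$ such an image meets $Y/Z$ in
dimension $\dim(V_{1j}\cap Y)-\dim(V_{1j}\cap Z)$, so we can subtract the
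equality for $Z$ from the inequality for $Y$. If $B$ remains nonzero when $E_1$
is replaced by $E_1/Z$, apply the induction hypothesis to its image. If not,
then $B\in Z\otimes E_2\otimes\dots\otimes E_t$. The induction hypothesis
applies there, because $Z/(V_{1j}\cap Z)$ embeds in $E_1/V_{1j}$.
\end{proof}

\begin{proof}[Proof of \cref{thm:cancel}]
The conditions on $b$ are rational linear equations. They therefore have an
integer solution with greatest common divisor $1$, supported within the
support of $b$. Its odd entries form a nonempty set $S$ that meets every coset
of every $V_j$ in an even number of points. It suffices to bound $|S|$.

Take $\kappa$ minimal in \eqref{eq:density}, so that it is rational and at most
$m$. If $\kappa=m$, the claim holds because $|S|$ is even. Otherwise
$\bigcap_jV_j=0$. The quotient maps $\pi_j:E\to E/V_j$ then satisfy
$\sum_j\dim\pi_jZ\ge\dim Z$, so $\kappa\le m-1$.

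\emph{Step 1: \eqref{eq:density} holds modulo $2$ for a suitable lattice.}
This is a version of Langton's semistable reduction~\cite{langton}. Fix a
lattice $\Lambda_0\supset S$ of full rank in $E$, with half-open fundamental
parallelepiped $\Omega$. For a lattice $\Lambda\supset\Lambda_0$ whose index
$I$ is a power of $2$, put $I_j=[V_j\cap\Lambda:V_j\cap\Lambda_0]$ and
\[
 \Psi(\Lambda)=\sum_j\log_2I_j-\kappa\log_2I.
\]
The set $\Lambda\cap\Omega$ has $I$ points. The group $\pi_j\Lambda$ consists
of $I/I_j$ cosets of $\pi_j\Lambda_0$. Each coset meets the bounded set
$\pi_j\Omega$ in at most $C$ points, with $C$ independent of $\Lambda$. The
Brascamp--Lieb inequality with $\theta=1/(m-\kappa)$ gives
$I^{m-\kappa}\le\prod_j(CI/I_j)$, so $\Psi\le m\log_2C$. Since $\kappa$ is
rational, $\Psi$ attains its maximum at some $\Lambda$.

Let $\bar E=\Lambda/2\Lambda$, and let $\bar V_j$ be the image of
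$V_j\cap\Lambda$. For a subspace $Z\subset\bar E$ put
$\Lambda'=\frac12\{x\in\Lambda\mid x+2\Lambda\in Z\}$. Then
$[\Lambda':\Lambda]=|Z|$ and
$[V_j\cap\Lambda':V_j\cap\Lambda]=|\bar V_j\cap Z|$. Thus
$\Psi(\Lambda')\le\Psi(\Lambda)$ says that
\begin{equation}
\label{eq:mod2}
 \sum_j\dim(\bar V_j\cap Z)\le\kappa\dim Z.
\end{equation}

\emph{Step 2: a tensor attached to $S$.}
For a tuple $a=(a_1,\dots,a_t)$ of positive integers and homomorphisms
$\ell_i:\Lambda\to\Z$, put
\[
 B_a(\ell_1,\dots,\ell_t)=\sum_{x\in S}\prod_{i=1}^t\binom{\ell_i(x)}{a_i}
 \pmod 2.
\]
Call $a$ active if $B_a$ is not identically zero. The empty tuple is inactive
because $|S|$ is even. Active tuples exist: if $\ell$ is injective on $S$, then
$\sum_{x\in S}(1+\tau)^{\ell(x)}$ is nonzero in $\Ft[[\tau]]$. Among the active
tuples with the least sum, choose one of the greatest length $t$, and write
$B=B_a$.

Vandermonde's identity gives
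\[
 \binom{\ell+\ell'}{a_i}=\binom{\ell}{a_i}+\binom{\ell'}{a_i}
 +\sum_{0<e<a_i}\binom{\ell}{e}\binom{\ell'}{a_i-e}.
\]
The terms of the last sum produce tuples with the same sum and length $t+1$,
which are inactive. So $B$ is additive in each argument and defines a nonzero
element of $\bar E^{\otimes t}$.

If all $\ell_i$ vanish on $V_j\cap\Lambda$, the summand is constant on cosets
of $V_j$, and $B(\ell_1,\dots,\ell_t)=0$. Every functional on $\bar E$ that
vanishes on $\bar V_j$ lifts to such an $\ell_i$, since $V_j\cap\Lambda$ is a
direct summand of $\Lambda$. Hence $B$ has image zero in
$(\bar E/\bar V_j)^{\otimes t}$. By \eqref{eq:mod2} and \cref{lem:tensor} with
$c_j=1/\kappa$, we get $t\ge\lceil m/\kappa\rceil$.

\emph{Step 3: counting.}
We argue as for the minimum distance of Reed--Muller codes. Choose $\ell_i$
with $B(\ell_1,\dots,\ell_t)=1$, and let
$g_i(x)=\binom{\ell_i(x)}{a_i}\bmod2$. Proper subtuples of $a$ have smaller
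sum and are inactive. Thus, for every $e\in\Ft^t$,
\[
 \sum_{x\in S}\prod_i\big(g_i(x)+e_i+1\big)=1\quad\text{in }\Ft.
\]
So some $x\in S$ has $g_i(x)=e_i$ for all $i$. It follows that $|S|\ge2^t$.
\end{proof}

\subsection{Proof of \cref{prop:exact}}
Write $\Delta_ag(x)=g(x+a)-g(x)$, and let $F$ be a primitive of $f$. Call
positive numbers $a_1<\dots<a_t$ \emph{spread} if
$a_i\ge1+\sum_{l<i}a_l$ for all $i$. Their subset sums $a_I=\sum_{i\in I}a_i$
are then at least $1$ apart. For $t\ge2$ consider
\begin{equation}
\label{eq:H}
 H(f)=\Delta_{a_1}\cdots\Delta_{a_t}F(0)
 =\sum_{I\subset\{2,\dots,t\}}(-1)^{t-1-|I|}\int_{a_I}^{a_I+a_1}f.
\end{equation}
These intervals are disjoint. Sorted by sign, they form a $2^{t-2}$-pair with
$\int wf=H(f)/(2^{t-2}a_1)$. If $f$ is $p$-periodic and $a_i\in e+p\Z$, then
$\Delta_{a_i}F-\Delta_eF$ is constant. The remaining differences remove this
constant, so
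\begin{equation}
\label{eq:Hper}
 H(f)=\int_0^eg,\qquad g=\Big(\prod_{l\ne i}\Delta_{a_l}\Big)f.
\end{equation}

\begin{proof}[Proof of \cref{prop:exact}]
\emph{Sufficiency.}
Choose integers $k_j$ such that $(k_jp_j)_j$ and $((k_j+1)p_j)_j$ are both
spread. Let $A$ use all translates of the two corresponding pairs. By
\eqref{eq:Hper}, $\mathcal S\subset\Adv_0(A)$.

Let $f\in\Adv_0(A)$ and $a_j=k_jp_j$. Differentiating with respect to the
translation gives $\Delta_{a_1}\cdots\Delta_{a_m}f=0$ almost everywhere. We
recall why this implies a periodic decomposition, cf.~\cite{lr}. Let $f_m$ be a
weak-$*$ limit point in $L^\infty$ of $n^{-1}\sum_{0\le i<n}f(\cdot+ia_m)$. It is
$a_m$-periodic. The function $\Delta_{a_1}\cdots\Delta_{a_{m-1}}f$ is unchanged
by this averaging, so $\Delta_{a_1}\cdots\Delta_{a_{m-1}}(f-f_m)=0$. Induction
yields $f=\sum_jf_j$ with $f_j$ bounded and $k_jp_j$-periodic.

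In the same way, $f=\sum_jf_j'$ with periods $(k_j+1)p_j$. The functions
$f_j-f_j'$ sum to zero and have pairwise incommensurable periods. They share no
nonzero Fourier frequency, so each is constant. Thus $f_j$ has the periods
$k_jp_j$ and $(k_j+1)p_j$, and hence the period $p_j$.

\emph{Necessity.}
The detector above responds to a unit step, so $\mathcal S$ does not contain
all functions. Any detector with $\Adv_0(A)=\mathcal S$ therefore has at least
one pair, and its residual is zero. Now take any $r$-pair with $\res_q=0$.
Write $\int wf=\sum_xb(x)F(x)$, where $b\ne0$ is supported on the at most $4r$
endpoints. Testing $f=\frac12+G'$ for small smooth $p_j$-periodic bump
functions $G$ shows that $b$ sums to zero on every coset of $p_j\Z$. Apply
\cref{thm:cancel} in the $\Q$-span of the periods and endpoints, with
$V_j=\Q p_j$ and $\kappa=1$. It gives $4r\ge2^m$.
\end{proof}

\subsection{Properties of generic periods}
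Let $K=\Q(p_1,\dots,p_m)$. We use genericity only through three properties.
\begin{itemize}
\item[(G1)] For each $j$, some automorphism of $K$ sends $p_j$ to $-p_j$ and
fixes the other periods.
\item[(G2)] Let $D\ge2$ and $\gamma>0$, and let $L_1,\dots,L_D$ be linearly
independent linear forms on $\R^D$ with coefficients in $K$. The nonzero
$z\in\Z^D$ with $\prod_i|L_i(z)|\le\|z\|^{-\gamma}$ lie in finitely many proper
rational subspaces.
\item[(G3)] For $j\in[m]$, nonempty $G\subset[m]\setminus\{j\}$, and
$\delta>0$, there is $c>0$ such that
$\max_{i\in G}\dist(\nu p_j/p_i,\Z)\ge c\nu^{-1/|G|-\delta}$ for all integers
$\nu\ge1$.
\end{itemize}
For square roots of distinct primes, (G1) is classical and (G2) is Schmidt's
subspace theorem. Property (G3) is his theorem on simultaneous approximation
of algebraic numbers that are linearly independent together with
$1$~\cite{schmidt}.

Almost all tuples are algebraically independent, which gives (G1), and satisfy
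(G3) by the Borel--Cantelli lemma. For (G2) we use~\cite[Theorem~1]{bds}. It
concerns an analytic map from a connected open subset of $\R^m$ to
$\mathrm{GL}_D(\R)$ whose image has Zariski closure defined over
$\overline\Q$. For almost every parameter, the rows of the matrix satisfy the
conclusion of (G2) for every $\gamma>0$. Apply this to each matrix in
$\mathrm{GL}_D(\Q(X_1,\dots,X_m))$, on each rational ball on which it is
defined and invertible. There are countably many such choices, so (G2) holds
almost everywhere.

\subsection{Proof of \cref{thm:lower}}
\begin{proof}
We have $s<m$. Fix $1<\kappa<m/s$ and put $h=N^{-1/(\kappa-1)}$. Suppose that,
along a sequence $N\to\infty$, there are $r$-pairs in $[0,N]$ with
\begin{equation}
\label{eq:small}
 \res_q=o(h^{q+1}/N).
\end{equation}
We derive a contradiction. Letting $\kappa\to m/s$ then proves the theorem. We
pass to subsequences without changing notation.

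\emph{Step 1: the endpoints cancel approximately.}
Write $\int wf=\sum_ic_iF(x_i)$, where the $x_i$ are the at most $4r$
endpoints. Then $w(x)=\sum_{x_i>x}c_i$ away from the endpoints. We may assume
that their number is constant and that all ratios $|x_i-x_l|/h$ and
$\dist(x_i-x_l,p_j\Z)/h$ converge in $[0,\infty]$.

Group the endpoints at mutual distance $o(h)$ into clusters $1,\dots,v$, so
$v\le4r$. Let $y_u$ be a point of cluster $u$, and let $b_u^N$ be the sum of
its coefficients. Define equivalence relations on $[v]$ by
\[
 u\sim_ju'\quad\Longleftrightarrow\quad\dist(y_u-y_{u'},p_j\Z)=o(h).
\]
Since $|W_1|\ge1$, some $x\in W_1$ has distance at least $1/(10r)$ from all
endpoints. For large $N$, the value $w(x)=1/|W_1|\ge1/N$ is a sum of some of
the $b_u^N$. Hence $\|b^N\|_\infty\ge1/(4rN)$.

Fix $j$ and $u$. There is $c>0$ such that all endpoints outside the
$\sim_j$-class of $u$ have distance more than $ch$ from $y_u+p_j\Z$. Let $\chi$
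be smooth, equal to $1$ near $0$, and supported in $[-c,c]$. Put
\[
 G(x)=c'h^{q+1}\sum_{\nu\in\Z}\chi\Big(\frac{x-y_u-\nu p_j}{h}\Big).
\]
For a small constant $c'>0$ and large $N$, the function $f=\frac12+G'$ lies in
$\F_j^q$, and $\int wf=c'h^{q+1}\sum_{u'\sim_ju}b_{u'}^N$. By
\eqref{eq:small}, this class sum is $o(1/N)$. A limit point $b\ne0$ of
$b^N/\|b^N\|_\infty$ therefore sums to zero on every class of every $\sim_j$.

\emph{Step 2: a distinguished rational subspace.}
Define $\partial_j:\R^v\to\R^v$ by $(\partial_jx)_u=x_u-x_{u'}$, where $u'$ is
the least element of the $\sim_j$-class of $u$. Let
\[
 L=\{(\partial_1x/p_1,\dots,\partial_mx/p_m)\mid x\in\R^v\}\subset(\R^v)^m.
\]
By Step 1 there are $z_j\in\Z^v$ with $\partial_jy=p_jz_j+o(h)$. The integer
vector $z=(z_1,\dots,z_m)$ satisfies
\begin{equation}
\label{eq:z}
 \|z\|=O(N),\qquad\dist(z,L)=o(h).
\end{equation}
We use the Harder--Narasimhan method of~\cite{fw,bds}. For a subspace
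$Y\subset(\Q^v)^m$ with real span $\R Y$, put
\[
 \phi(Y)=\kappa\dim(\R Y\cap L)-\dim Y.
\]
This function takes finitely many values and satisfies
$\phi(Y+Y')+\phi(Y\cap Y')\ge\phi(Y)+\phi(Y')$. Hence it has a maximizer $M$
that contains all other maximizers.

Let $J_j$ change the sign of the $j$th block of $(\R^v)^m$. The dimension of
$\R Y\cap L$ is determined by ranks of matrices over $K$. The automorphism in
(G1) preserves these ranks and replaces $L$ by $J_jL$. So
$\phi(J_jY)=\phi(Y)$, and thus $J_jM=M$. Since $(1-J_j)/2$ is the projection
onto the $j$th block, we obtain
\[
 M=M_1\oplus\dots\oplus M_m,\qquad M_j\subset\Q^v.
\]

\emph{Step 3: $z\in M$ along a subsequence.}
Let $Y$ be a rational subspace of least dimension that contains $z$ for
infinitely many terms of the sequence, and keep only those terms. Suppose that
$Y\not\subset M$. Then $\phi(Y+M)<\phi(M)$, so $\phi(Y)<\phi(Y\cap M)$. Let $D$
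be the dimension of $Y/(Y\cap M)$. Let $\bar L$ be the image of $\R Y\cap L$ in
the corresponding real quotient, and let $d=\dim\bar L$. The last inequality
says that $\kappa d<D$.

Identify the image of the integer points of $Y$ with $\Z^D$. On $\R Y$, the
distance to $\R Y\cap L$ is at most a constant times the distance to $L$. By
\eqref{eq:z}, the image $\bar z$ of $z$ has norm $O(N)$ and distance $o(h)$
from $\bar L$. If $d=0$, then eventually $\bar z=0$, which contradicts the
choice of $Y$. Otherwise $D\ge2$. Choose $D$ independent linear forms over $K$,
of which $D-d$ vanish on $\bar L$. Their product at $\bar z$ is
\[
 O(N^dh^{D-d})=O(N^{-2\gamma}),\qquad
 2\gamma=\frac{D-\kappa d}{\kappa-1}>0.
\]
For large $N$ and $\bar z\ne0$ it is at most $\|\bar z\|^{-\gamma}$ in absolute
value. By (G2), the vectors $\bar z$ lie in finitely many proper rational
subspaces. This again contradicts the choice of $Y$. So $Y\subset M$.

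\emph{Step 4: an exactly cancelling configuration.}
Let $U=\{x\in\Q^v\mid\partial_jx\in M_j\text{ for all }j\}$. By Step 3, each
$\partial_jy$ is within $o(h)$ of $\R M_j$, so $y$ is within $o(h)$ of $\R U$.
For distinct clusters, $|y_u-y_{u'}|/h$ is bounded away from zero. The
coordinate functionals $e_1,\dots,e_v$ are therefore distinct elements of the
dual space $E=U^*$.

Put $\rho(U')=\sum_j\dim\partial_jU'$ and $d_0=\dim\bigcap_j\ker\partial_j$.
We have $\dim(\R M\cap L)=\dim U-d_0$ and $\dim M\ge\rho(U)$. For every
subspace $U'\subset U$ it follows that
\begin{align*}
 \kappa(\dim U'-d_0)-\rho(U')
 &\le\phi\Big(\bigoplus_j\partial_jU'\Big)\\
 &\le\phi(M)\le\kappa(\dim U-d_0)-\rho(U).
\end{align*}
Let $V_j\subset E$ be spanned by the $e_u-e_{u'}$ with $u\sim_ju'$. If
$Z\subset E$ has annihilator $U'\subset U$, then
$\dim\partial_jU'=\dim V_j-\dim(V_j\cap Z)$. Hence
\[
 \sum_j\dim(V_j\cap Z)=\rho(U)-\rho(U')\le\kappa\dim Z.
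\]
Give $e_u$ the weight $b_u$. The indices $u$ with $e_u$ in a given coset of
$V_j$ form a union of $\sim_j$-classes, so their weights sum to zero.
\Cref{thm:cancel} now gives $4r\ge2^{\lceil m/\kappa\rceil}\ge2^{s+1}$. This
contradicts the definition of $s$.
\end{proof}

\subsection{Proofs of \cref{thm:upper} and \cref{cor:sharp}}
We first record a standard transference argument.

\begin{lemma}
\label{lem:lags}
Fix $k\ge2$ and $\eta>0$, and put $X=\eps^{-(k-1)-\eta}$. The following holds
for all small $\eps>0$. Let $j\in[m]$ and $a\in\R$, and let
$G\subset[m]\setminus\{j\}$ have at most $k-1$ elements. Then every interval of
length $X$ contains some $a'\in a+p_j\Z$ with $\dist(a',p_i\Z)\le\eps$ for all
$i\in G$.
\end{lemma}
\begin{proof}
We may assume that $d=|G|\ge1$. Let $\alpha=(p_j/p_i)_{i\in G}$. For large $Y$,
the lattice
\[
 \{(\nu/Y,\ Y^{1/d}(\nu\alpha-\mu))\mid\nu\in\Z,\ \mu\in\Z^d\}
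\]
has covolume $1$. By (G3), its first minimum is at least $cY^{-\delta}$. By
Minkowski's second theorem, its last minimum, and hence its covering radius, is
$O(Y^{d\delta})$. So every interval of a suitable length $O(Y^{1+d\delta})$
contains an integer $\nu$ for which $\nu\alpha$ is within
$O(Y^{-1/d+d\delta})$ of $(-a/p_i)_{i\in G}$ modulo $\Z^d$. Take
$Y=\eps^{-d-\eta/2}$, a sufficiently small $\delta$, and $a'=a+\nu p_j$.
\end{proof}

\begin{proof}[Proof of \cref{thm:upper}]
Fix $\eta>0$, and let $\eps$ and $X$ be as in \cref{lem:lags}. Implied constants
do not depend on $\eps$ or $f$. Partition $[m]$ into $\lceil m/k\rceil\ge2$
groups of size at most $k$. By \cref{lem:lags}, we can successively choose one
lag per group that lies within $\eps$ of $p_j\Z$ for every $j$ in the group. We
choose the lags spread, at least $X$, and of size $O(X)$.

\emph{Part 1.}
Use the pair \eqref{eq:H} for these lags. By \eqref{eq:Hper}, $H(f)=O(\eps)$ on
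every $\F_j^0$. The residual is thus $O(\eps/X)$, and the span is at most $C'X$
for a constant $C'$. Given $N$, choose $\eps$ with $C'X=N$. Since $\eta$ is
arbitrary, the claim follows.

\emph{Part 2.}
Add $2n$ further lags of size $O(X)$, keeping all $t=\lceil m/k\rceil+2n$ lags
spread, and let $H$ be given by \eqref{eq:H}. Put $\sigma=\eps^{1-q/n}$, so that
$\eps\le\sigma\le1$. We cancel the error of $H$ by point evaluations in $n$
rounds, and then replace the points by short intervals.

\emph{Cubes.}
A \emph{cube} of weight $\lambda$ is a functional
$f\mapsto\lambda\Delta_{b_1}\cdots\Delta_{b_l}f(x)$ with spread lags. Each lag
carries a label, which is a set of at most $k$ indices $i$ for which the lag is
within $\eps$ of $p_i\Z$. Lags with an empty label are \emph{spare}. The lags of
$H$ are labelled by their groups, and the $2n$ additional ones are spare. An
\emph{error term for $j$} is a cube whose labels cover all but at most $k$
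elements of $[m]\setminus\{j\}$.

We maintain a sum $\Gamma$ of cubes and, for each $j$, a list of error terms
for $j$, such that
\begin{equation}
\label{eq:invariant}
 H(f)-\Gamma(f)=\sum_{Q\text{ in list }j}Q(f)+O(\eps^2\sigma^{q-1})
 \qquad\text{for }f\in\F_j^q.
\end{equation}
Initially $\Gamma=0$. For each $j$, apply \eqref{eq:Hper} with the lag of the
group of $j$, so that $|e|\le\eps$. Interpolating $g$ by a polynomial at
$0,\eps,\dots,(q-1)\eps$ gives
\[
 H(f)=\sum_{l=0}^{q-1}\lambda_lg(l\eps)+O(\eps^{q+1}),
\]
where the $\lambda_l=O(\eps)$ do not depend on $f$. These are $q$ error terms
for $j$, and \eqref{eq:invariant} holds.

\emph{Removing one error term.}
Let $Q$ be an error term for $j$ with weight $\lambda=O(\eps)$ and at least two
spare lags. Split the uncovered elements of $[m]\setminus\{j\}$ into two sets
of size at most $k-1$. By \cref{lem:lags}, we can replace two spare lags by lags
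that are congruent to them modulo $p_j$ and carry these two sets as labels. We
take the new lags large enough to keep the lags spread. We also move the base
point by a multiple of $p_j$, so that it lies at least $1$ to the right of all
intervals of $H$ and all points of $\Gamma$. The resulting cube $Q'$ agrees
with $Q$ on $\F_j^q$. Add $Q'$ to $\Gamma$ and delete $Q$ from list $j$.

It remains to restore \eqref{eq:invariant} for $i\ne j$. Some lag of $Q'$ has
$i$ in its label. On $\F_i^q$ we thus have $Q'(f)=\lambda\Delta_eg(x)$, where
$|e|\le\eps$ and $g$ is obtained by applying the other differences to $f$.
Lagrange interpolation at $x,x+\sigma,\dots,x+(q-1)\sigma$ gives
\[
 \Delta_eg(x)=\sum_{l=0}^{q-1}\big(P_l(e/\sigma)-P_l(0)\big)\,g(x+l\sigma)
 +O(\eps\sigma^{q-1}),
\]
where the $P_l$ are the Lagrange polynomials for the nodes $0,\dots,q-1$. So,
up to $O(\eps^2\sigma^{q-1})$, the functional $-Q'$ is a sum of $q$ cubes of
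weight $O(|\lambda|\eps/\sigma)$. Their labels can miss only $j$ and the
elements of the deleted label, which contains $i$. They are therefore error
terms for $i$, and we add them to list $i$.

\emph{Iteration.}
In one round we remove all error terms that were present at its start. The new
terms have lost at most two spare lags, so $n$ rounds are possible. After them,
the remaining weights are $O(\eps(\eps/\sigma)^n)=O(\eps^{q+1})$. Hence
\begin{equation}
\label{eq:final}
 H(f)-\Gamma(f)=O(\eps^2\sigma^{q-1})=O\big(\eps^{q+1-q(q-1)/n}\big)
\end{equation}
on every $\F_j^q$. The sum $\Gamma$ has at most $n(mq)^n$ cubes, each with at
most $2^t$ points. This number does not depend on $\eps$, so all lags and base
points can be chosen of size $O(X)$. Thus $\Gamma(f)=\sum_x\lambda_xf(x)$ with
$\lambda_x=O(\eps)$ and $\sum_x\lambda_x=0$. The points are at distance at least
$1$ from each other and from the intervals of $H$.

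\emph{From points to intervals.}
The Hobby--Rice theorem~\cite{hr} gives a function $\psi:[0,1]\to\{\pm1\}$ with
at most $q-1$ sign changes that is orthogonal to $y,\dots,y^{q-1}$. Its integral
is nonzero, because some polynomial of degree at most $q-1$ has the same sign
pattern. Extend $\psi$ by zero. After a dilation and possibly a change of sign,
$\int\psi=1$. For $\lambda_x\ne0$, Taylor's formula gives
\[
 \int\operatorname{sgn}(\lambda_x)\,
 \psi\Big(\frac{y-x}{|\lambda_x|}\Big)f(y)\,dy
 =\lambda_xf(x)+O(\eps^{q+1}).
\]
Subtract these rescaled copies of $\psi$ from the signed indicator function
that represents $H$. For small $\eps$ the supports are disjoint, so the result
takes values in $\{0,\pm1\}$. Its integral is zero. Let $W_1$ and $W_2$ be the
sets on which it equals $1$ and $-1$.

The two windows have the same measure, which is at least $X$, and their span is
$O(X)$. Each consists of at most
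\[
 2^t\big(1+qn(mq)^n\big)\le C(q,n)\,m^n2^{m/k}
\]
intervals. By \eqref{eq:final}, the residual is $O(\eps^{q+1-q(q-1)/n}/X)$. We
conclude as in Part~1.
\end{proof}

\begin{proof}[Proof of \cref{cor:sharp}]
For 1., combine \cref{thm:lower} with the first part of \cref{thm:upper} for
$k=m/s$. For 2., note that $r<2^{\lceil m/k\rceil-2}$ implies $s<m/k$. Then
$s/(m-s)<1/(k-1)$, and \cref{thm:lower} excludes the stated rate. The converse
is the first part of \cref{thm:upper}. For 3., we have $s/m\to1/k$ as
$m\to\infty$, which gives the lower bound. The upper bound for $q=0$ follows
from 2. For $q\ge1$, fix $n>q$ with $q(q-1)/n<\eta$. For large $m$ we have
$2^{\sqrt m}\ge C(q,n)m^n$, so the second part of \cref{thm:upper} applies.
\end{proof}

\end{document}
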